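# The null distribution of the rank-in-similarity-graph test without conditions on the graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The RISE two-sample test of Zhou and Chen weights a similarity graph by ranks and compares a statistic $T_R$ with the $\chi_2^2$ distribution. Existing limit theorems for $T_R$ assume conditions on the realized graph. We remove these conditions for the recommended version of the test, the graph-induced rank in the $k$-nearest neighbor graph. For $N$ observations from any distribution without distance ties on a finite-dimensional normed space or a compact Riemannian manifold, the $\chi^2_2$ limit holds if and only if $k=o(N)$. No density, moment or support assumption is needed. We also give an error bound that is uniform over all such distributions. In a fixed Euclidean space, the convergence is uniform exactly when $\Lambda=\min\{\sqrt k,N/k\}\to\infty$, and the largest dimension that permits uniform convergence has order $\log\Lambda$. For the overall rank in nearest neighbor graphs and minimum distance pairings, we prove the limit for every continuous density and all $k=o(N)$. The main step is a distribution-free lower bound on the variation of the rank-weighted in-degrees.

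**Keywords:** Graph-based rank; permutation null distribution; nearest neighbor graph; uniform validity; metric space data

## 1 Introduction

### 1.1 Null limits for graph-based tests

Graph-based tests compare two samples through a similarity graph on the pooled observations, so they apply whenever a distance is available (Friedman and Rafsky, 1979; Rosenbaum, 2005; Chen and Friedman, 2017). Zhou and Chen (2023) attached ranks to the edges and obtained the RISE statistic $T_R=Z_w^2+Z_{\rm diff}^2$. Its $\chi^2_2$ calibration rests on a limit theorem with hypotheses on the graph. The graph is random, and whether it meets these hypotheses is a separate question. For $N$ observations and a graph with neighborhood size $k$, the closest results are the following.

- Zhou and Chen (2023, Theorem 4) obtain the $\chi_2^2$ limit under six conditions on the rank matrix. Four of them follow from a degree bound. Conditions (3) and (5) involve the centered row sums. Except for a single minimum distance pairing, these two are checked only numerically.
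- Wu, Cai, Chen and Zhou (2026), working with change-points, need only two conditions for a single weighted graph. One excludes a dominant eigenvalue, as in de Jong (1987). The other is Hájek's (1960) condition that no centered row sum dominates. Both are hypotheses of their theorem.
- Zhu and Chen (2024) treat unweighted graphs. In fixed dimension they reach $k=O(N^\beta)$ with $\beta<1/2$, through a corollary that assumes a lower bound on the degree variance. They identify the degree distribution as the obstacle to larger $k$.
- Chen (2026) verifies the conditions for the unweighted $1$-nearest neighbor graph on isotropic Gaussian data, when the dimension is one or a small multiple of $\log N$.
- Kanekar (2025) and Athreya et al. (2026) allow general densities and $k=o(N)$ for the original edge-count statistic with Poisson sample sizes. That statistic is not standardized by the spread of the degrees, so these results do not cover $Z_{\rm diff}$ or $T_R$.

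The difficulty lies in $Z_{\rm diff}$, a linear statistic whose coefficients are the centered row sums divided by their spread. A degree bound does not make it normal, because in a nearly regular graph one outlier can carry most of the spread. A lower bound on the spread is needed, and it has to come from the randomness of the data.

We prove such a bound for arbitrary distributions. After recalling the test (Section 2), we use the bound to determine when the $\chi^2_2$ limit holds, both for a fixed distribution and uniformly (Section 3). Section 4 discusses the scope of the results. Proofs are in the appendices.

## 2 Graph-based ranks and the test statistic

### 2.1 Sample spaces

Let $(\mathcal X,D)$ be a metric space with closed balls $B(x,r)$. For $\kappa\ge2$, we call it a *$\kappa$-space* if the following hold.

- **(G1)** Every set of diameter at most $r$ is a union of at most $\kappa$ sets of diameter at most $r/2$.
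- **(G2)** If $y_1,\dots,y_J\ne x$ satisfy $D(y_a,y_b)\ge\max\{D(x,y_a),D(x,y_b)\}$ for all $a\neq b$, then $J\le\kappa$.

These are the doubling and weak Besicovitch properties, and both pass to subsets. The space $\mathbb R^d$ with any norm is a $9^d$-space, and every compact connected Riemannian manifold is a $\kappa$-space for some $\kappa$ (Appendix B).

We work under the null hypothesis, so the pooled observations $Z_1,\dots,Z_N$ are i.i.d. from some $F$. We call $F$ *tie-free* if $P\{D(Z_1,Z_2)=D(Z_1,Z_3)\}=0$. This says only that neighbor ranks are well defined. It holds whenever $F$ has a density on $\mathbb R^d$.

### 2.2 Ranks

Write $r_i(j)=l$ if $Z_j$ is the $l$th nearest neighbor of $Z_i$. The $k$-nearest neighbor graph ($k$-NNG) has an edge from $i$ to $j$ when $r_i(j)\le k$. For even $N$, the $k$-MDP is the union of $k$ perfect pairings, each minimizing total distance among pairings that avoid the earlier edges. Zhou and Chen (2023) define two rank matrices $\mathbf R$, which we take in symmetrized form.

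- The *graph-induced rank* in the $k$-NNG is $R_{ij}=(W_{ij}+W_{ji})/2$, where $W_{ij}=(k+1-r_i(j))_+$ and $W_{ii}=0$.
- The *overall rank* numbers the edges from the longest, which gets $1$, to the shortest. Ties are broken without using the sample labels, and non-edges get $0$.

For the graph-induced rank, put
$$s_i=\sum_jW_{ji},\qquad \bar s=\frac{k(k+1)}2,\qquad \tilde s_i=s_i-\bar s,\qquad V=\sum_i\tilde s_i^2 .$$
The $s_i$ have average $\bar s$, and the $i$th row sum of $\mathbf R$ is $(\bar s+s_i)/2$.

### 2.3 The statistic

The sample sizes $m,n\ge2$ satisfy $m+n=N$ and $p_0\le m/N\le1-p_0$ for a fixed $p_0>0$. Let $g_i$ indicate membership in the first sample, and put
$$U_x=\sum_{i,j}R_{ij}g_ig_j,\qquad U_y=\sum_{i,j}R_{ij}(1-g_i)(1-g_j).$$
We write $\mathbb P,\mathbb E$ for the permutation distribution of the labels given the data, and $P,E$ otherwise. Standardizing $U_w=\{(n-1)U_x+(m-1)U_y\}/(N-2)$ and $U_{\rm diff}=U_x-U_y$ under $\mathbb P$ gives $Z_w$ and $Z_{\rm diff}$. Then $T_R=Z_w^2+Z_{\rm diff}^2$.

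We measure the approximation error by
$$\Delta=\sup_{A\text{ convex}}\big|\mathbb P\{(Z_w,Z_{\rm diff})\in A\}-P\{N_2(\mathbf 0,\mathbf I_2)\in A\}\big|,\qquad 
\Delta_T=\sup_t\big|\mathbb P(T_R\le t)-P(\chi_2^2\le t)\big|.$$
Both are set to $1$ if $U_w$ or $U_{\rm diff}$ has zero permutation variance. Thus $\Delta_T\le\Delta$, and $E\Delta_T$ bounds the gap between actual and nominal size at every level.

## 3 Asymptotic properties

### 3.1 The graph-induced rank

In this subsection $\mathbf R$ is the graph-induced rank in the $k$-NNG, with $1\le k=k_N\le N-1$, and
$$\Lambda=\min\{\sqrt k,\;N/k\}.$$

**Theorem 1 (Limiting distribution).** *Let $F$ be any fixed tie-free distribution on a $\kappa$-space. As $N\to\infty$, the following are equivalent: (i) $k/N\to0$; (ii) $\Delta\to0$ in probability; (iii) $\Delta_T\to0$ in probability.*

Theorem 1 is proved in Appendix D. It gives both conclusions of Theorem 4 of Zhou and Chen (2023) without assuming any of their six conditions. In particular, it covers their two suggested choices, $k=10$ and $k=[N^{0.65}]$. When $k$ grows, the error can be bounded without reference to $F$.

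**Theorem 2 (Uniform error bound).** *There is a constant $C$ depending only on $p_0$ such that, for every $\kappa$-space, every tie-free $F$ and all $N,k$,*
$$E\Delta\le C\,(\kappa^{44}/\Lambda)^{1/8}.$$

Theorem 2 is proved in Appendix C. The space and the distribution may change with $N$. The next result shows that a uniform statement needs both a growing $k$ and a restriction on the dimension.

**Theorem 3 (Failure of uniformity).** *In either of the following cases, there are tie-free distributions $F_N$ on Euclidean $\mathbb R^d$ with $\liminf E\Delta_T>0$:*

*(a) $k$ is bounded and $d\geq 1$;*

*(b) $\Lambda\to\infty$ and $d=d_N\ge20\log\Lambda$.*

Theorem 3 is proved in Appendix E. Applying Theorems 1–3 along subsequences, and using $44\log9<97$, gives the following.

**Corollary 4.** *Let $e_N$ be the supremum of $E\Delta_T$ over tie-free distributions on Euclidean $\mathbb R^d$. For fixed $d$, $e_N\to0$ if and only if $k\to\infty$ and $k/N\to0$. For such $k$ and varying $d$, $e_N\to0$ if $d\le(\log\Lambda)/100$, while $\liminf e_N>0$ if $d\ge20\log\Lambda$.*

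### 3.2 The overall rank

**Theorem 5.** *Let $F$ be fixed and have a continuous density on $\mathbb R^d$, equipped with any norm. For the overall rank in the $k$-NNG or the $k$-MDP, $\Delta\to0$ in probability whenever $k=o(N)$.*

Theorem 5 is proved in Appendix F. For the $k$-MDP, Zhou and Chen (2023, Lemma 5) verify four of their six conditions, and they obtain an unconditional limit only for $k=1$.

### 3.3 Two ingredients

For a symmetric matrix $\mathbf R$ with zero diagonal, let $\bar R_{i\cdot}=\sum_jR_{ij}/(N-1)$, $r_0=\sum_i\bar R_{i\cdot}/N$ and $\widetilde R_{i\cdot}=\bar R_{i\cdot}-r_0$. With $0/0=1$, put
$$\delta_w=\frac{\|\mathbf R\|_{\rm op}}{\|\mathbf R\|_F},\qquad 
\delta_{\rm diff}=\frac{\max_i|\widetilde R_{i\cdot}|}{(\sum_i\widetilde R_{i\cdot}^2)^{1/2}}.$$

**Lemma 6.** *For every such $\mathbf R$, $\Delta\le C(\delta_w+\delta_{\rm diff})^{1/4}$, where $C$ depends only on $p_0$.*

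This is a finite-sample counterpart of the criterion of Wu et al. (2026), proved by standard arguments in Appendix A. It contains Theorem 4 of Zhou and Chen (2023). Indeed, their Conditions (2) and (6) give $\operatorname{tr}\mathbf R^4=o(\|\mathbf R\|_F^4)$, and their Condition (3) gives $\delta_{\rm diff}\to0$.

The new ingredient is the following.

**Theorem 7 (Variation of the in-degrees).** *There are absolute constants $c,C>0$ such that, for every tie-free $F$ on a $\kappa$-space,*
$$P\big(V\le c\,\kappa^{-42}k^4\Lambda\big)\le C\kappa^{44}/\Lambda .$$

Since $\tilde s_i^2\le\kappa^2k^4$, no vertex can dominate $V$ when $\Lambda$ is large.

The proof, in Appendix C, views the weights as a flow in which every point emits the same amount. If the expected inflow varies enough with location, then $V$ is large. Otherwise the flow is almost balanced, which forces many pairs of points to be close neighbors of each other. Such pairs make the $s_i$ sensitive to the positions of the other observations, and $V$ is again large.

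## 4 Discussion and conclusion

### 4.1 Scope

The assumptions of Theorems 1 and 2 concern the set that carries the data, so the ambient dimension can be arbitrary. When the intrinsic dimension is large, Theorem 3(b) shows that some assumption on the distribution or the graph is unavoidable. Lemma 6 still applies there.

The exponents in Theorem 2 have not been optimized, and the bound is not meant for numerical use. Corollary 4 locates the critical dimension only up to a constant factor. The proof of Theorem 7 uses the linear form of the ranks, and we make no claim of this kind for unweighted graphs or spanning trees.

### 4.2 Conclusion

On finite-dimensional sample spaces, RISE with the graph-induced rank in the $k$-NNG is asymptotically $\chi_2^2$ for every tie-free distribution exactly when $k=o(N)$. Letting $k\to\infty$ makes this guarantee uniform. This gives a reason based on type-I error for a growing $k$, which has usually been recommended for power.

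## Appendix A. Proof of Lemma 6

We combine Hájek's (1960) coupling with Lindeberg replacement for quadratic forms (Rotar', 1979). Constants depend only on $p_0$.

**Reduction.** Put $\zeta_i=(N-1)\widetilde R_{i\cdot}/(N-2)$. Define $\hat R_{ij}=R_{ij}-r_0-\zeta_i-\zeta_j$ for $i\ne j$ and $\hat R_{ii}=0$. The rows of $\hat{\mathbf R}$ sum to zero, and substitution gives
$$U_w-\mathbb EU_w=g^{\sf T}\hat{\mathbf R}g,\qquad U_{\rm diff}-\mathbb EU_{\rm diff}=2(N-2)\zeta^{\sf T}g .$$
Since $N(N-1)r_0=\mathbf 1^{\sf T}\mathbf R\mathbf 1$ and $(N-2)\|\zeta\|\le\|\mathbf R\mathbf 1\|$,
$$\|\mathbf R-\hat{\mathbf R}\|_F^2=N(N-1)r_0^2+2(N-2)\|\zeta\|^2\le9\|\mathbf R\|_{\rm op}^2 .$$
Let $\mathbf B=\hat{\mathbf R}/(\sqrt2\|\hat{\mathbf R}\|_F)$, with rows $B_i$, and let $b=\zeta/\|\zeta\|$. For the lemma we may assume $\zeta\ne0$ and $\delta_w\le1/6$. Then $\hat{\mathbf R}\neq0$, $\|\mathbf B\|_{\rm op}\le6\delta_w$ and $\|b\|_\infty=\delta_{\rm diff}$. The estimates (A.2) and (A.3) below require only that $\mathbf B$ and $b$ are defined.

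For a uniform permutation $\pi$, write $B^\pi_{ij}=B_{\pi(i)\pi(j)}$ and $\beta=1/\{2N(N-1)\}$. The zero row sums give
$$\mathbb E(B^\pi_{12})^2=\beta,\qquad \mathbb EB^\pi_{12}B^\pi_{13}=-\frac{\beta}{N-2},\qquad \mathbb EB^\pi_{12}B^\pi_{34}=\frac{2\beta}{(N-2)(N-3)}.\tag{A.1}$$
Hence $\mathbb E(g^{\sf T}\mathbf Bg)^2=m(m-1)n(n-1)/\{N(N-1)(N-2)(N-3)\}$. With $p=m/N$ and $\xi_i=(g_i-p)/\sqrt{p(1-p)}$, we obtain
$$Z_w=\{1+O(1/N)\}\,\xi^{\sf T}\mathbf B\xi,\qquad Z_{\rm diff}=\sqrt{1-1/N}\;b^{\sf T}\xi .$$

**Independent labels.** Order the indices at random. Let $g$ mark the first $m$ and $g'$ the first $K$, where $K\sim{\rm Bin}(N,p)$ is independent of the order. The $g_i'$ are then i.i.d.

By (A.1) and Cauchy–Schwarz, $\mathbb E(\sum_{i\ne j}B_{ij}^\pi T_{ij})^2\le C\|\mathbf T\|_F^2/N^2$ for every fixed symmetric $\mathbf T$. The matrices $gg^{\sf T}$ and $g'g'^{\sf T}$ differ in at most $2N|K-m|$ entries. So replacing $g$ by $g'$ changes the quadratic form by at most $CE|K-m|/N\le CN^{-1/2}$ in mean square. The same bound holds for the linear form, by the variance formula for sampling without replacement.

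**Gaussian labels.** Let $f:\mathbb R^2\to\mathbb R$ be bounded, with first and third derivatives bounded by $M_1$ and $M_3$. Replace the standardized $g_i'$ one at a time by independent standard normals $G_i$. The first two moments agree, and each form is affine in the replaced variable. Taylor's formula and a fourth moment bound show that step $i$ costs at most $CM_3(\|B_i\|^3+|b_i|^3)$. Therefore
$$|\mathbb Ef(Z_w,Z_{\rm diff})-Ef(G^{\sf T}\mathbf BG,b^{\sf T}G)|\le CM_1N^{-1/4}+CM_3\big(\max_i\|B_i\|+\|b\|_\infty\big).\tag{A.2}$$
If $f$ depends only on its first argument, then $b$ is not needed and $\|b\|_\infty$ can be omitted.

Let $\mathbf B'=(\mathbf I-bb^{\sf T})\mathbf B(\mathbf I-bb^{\sf T})$, with eigenvalues $\lambda_i$. Then $\|\mathbf B-\mathbf B'\|_F\le3\|\mathbf B\|_{\rm op}$. Thus $G^{\sf T}\mathbf BG$ is within $C\|\mathbf B\|_{\rm op}$ in $L^2$ of $G^{\sf T}\mathbf B'G-\operatorname{tr}\mathbf B'$. The latter is independent of $b^{\sf T}G$ and is distributed as $\sum_i\lambda_i(G_i^2-1)$. Replacing these summands by normals gives
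$$|Ef(G^{\sf T}\mathbf BG,b^{\sf T}G)-Ef(N_2(\mathbf 0,\mathbf I_2))|\le C(M_1+M_3)\|\mathbf B\|_{\rm op}.\tag{A.3}$$

Finally, smooth the indicator of a convex set from inside and outside at scale $h$. The $h$-neighborhood of its boundary has Gaussian measure at most $Ch$ (Ball, 1993). With $\epsilon=\delta_w+\delta_{\rm diff}\ge N^{-1/2}$ and $h=\epsilon^{1/4}$, this gives $\Delta\le C(h+N^{-1/4}/h+\epsilon/h^3)\le C\epsilon^{1/4}$. ∎

## Appendix B. Geometric preliminaries

**Examples of $\kappa$-spaces.** In a normed $\mathbb R^d$, volume comparison covers a ball of radius $r$ by $9^d$ balls of radius $r/4$. This gives (G1). For (G2), write $y_a=x+t_ae_a$ with $\|e_a\|=1$. If $t_a\le t_b$, then
$$t_b\le\|y_a-y_b\|\le t_a\|e_a-e_b\|+t_b-t_a,$$
so $\|e_a-e_b\|\ge1$ and $J\le3^d$. On a compact manifold, volume comparison again gives (G1). The argument for (G2) applies with $y_a=\exp_x(t_ae_a)$, because the exponential maps are uniformly Lipschitz on bounded sets.

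The next lemma is a form of Stone's (1977) lemma; see Collins et al. (2020) for metric versions.

**Lemma B.1.** *In a tie-free configuration in a $\kappa$-space, $\#\{j:r_j(i)\le l\}\le\kappa l$ for all $i,l$.*

*Proof.* Among these points, select the one $y$ farthest from $Z_i$. Discard those $y'$ with $D(y,y')<D(y,Z_i)$, including $y$ itself. At most $l$ points are discarded. Repeat with the remaining points. By (G2), at most $\kappa$ points are selected. ∎

Summing over $l\le k$ gives $s_i\le\kappa\bar s\le\kappa k^2$. The operator norm of $\mathbf R$ is at most its largest row sum, and $\|\mathbf R\|_F^2\ge Nk^3/6$. So the graph-induced rank satisfies
$$\delta_w\le3\kappa\sqrt{k/N},\qquad \delta_{\rm diff}^2\le\kappa^2k^4/V.\tag{B.1}$$

**Deleting an observation.** Consider at least $k+2$ points, and let $\deg_i=\#\{j:r_j(i)\le k+1\}$. Deleting $Z_l$ changes $s_i$, $i\ne l$, by
$$H_{il}=-W_{li}+\#\{j\ne i,l:\ r_j(l)<r_j(i)\le k+1\}.\tag{B.2}$$
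With $H_{ii}=0$, counting gives
$$|H_{il}|\le\max(k,\deg_i),\qquad\sum_l|H_{il}|\le2k\deg_i,\qquad\sum_i|H_{il}|\le\bar s+s_l.\tag{B.3}$$
We use this with the Efron–Stein inequality: if $Y$ is a function of independent variables and $Y_l$ does not depend on the $l$th one, then $\operatorname{Var}Y\le\sum_lE(Y-Y_l)^2$ (Boucheron et al., 2013, Theorem 3.1).

**Balls of controlled mass.** Let $\mu$ be a finite measure without atoms on a $\kappa$-space. Note that a tie-free distribution has no atoms. For $0<t<\mu(\mathcal X)$, put
$$\rho_t(x)=\inf\{r:\mu(B(x,r))\ge t\}.$$
This function is $1$-Lipschitz, and $\mu(B(x,\rho_t(x)))\ge t$. A set that contains $x$ and has diameter less than $\rho_t(x)$ has outer measure less than $t$.

**Lemma B.2.** *We have $\inf_x\rho_t(x)>0$. For every $x_0$ there are $x_*$ and $0<r\le\rho_t(x_0)$ such that*
$$D(x_0,x_*)\le6\rho_t(x_0),\qquad \mu(B(x_*,r))\ge t,\qquad\mu(B(x_*,3r))\le\kappa^4t .$$

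*Proof.* The first claim follows from $(\mu\otimes\mu)\{D\le2\rho_t(x)\}\ge t^2$ and $(\mu\otimes\mu)\{D=0\}=0$.

Starting at $x_0$, move from $x_i$ to a point $x_{i+1}\in B(x_i,3\rho_t(x_i))$ with $\rho_t(x_{i+1})<\rho_t(x_i)/2$ whenever one exists. By the first claim this stops at some $x_*$, after a total distance of at most $6\rho_t(x_0)$. Put $r=\rho_t(x_*)$. Then $\rho_t\ge r/2$ on $B(x_*,3r)$. This ball is a union of $\kappa^4$ sets of diameter at most $3r/8$, each of mass less than $t$. ∎

## Appendix C. Proofs of Theorems 7 and 2

In the proof of Theorem 7 all constants are absolute. Put $L=\Lambda/4$ and $\alpha=c_0\kappa^{-21}$, where $c_0<1/3$ is a small constant chosen in C.4. We may assume $L\ge C_0\kappa^{22}$ for a large constant $C_0$, chosen after $c_0$, since otherwise the claim is trivial. In particular, $L\ge\max(200,2/\alpha)$ and $k\ge L^2$.

### C.1 Projection

Let $M=(N-2)/k\ge2L$ and $\mu=MF$. All integrals over $\mathcal X$ are with respect to $\mu$, and null sets are ignored. Define
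$$u(y,x)=\mu\{z:D(y,z)<D(y,x)\}.$$
Since $F$ is tie-free, $u(y,\cdot)$ maps $\mu$ to Lebesgue measure on $[0,M]$. For $t\in[0,M]$, put
$$w(t)=E\{1-{\rm Bin}(N-2,t/M)/k\}_+,\qquad a(t)=-w'(t)=P\{{\rm Bin}(N-3,t/M)\le k-1\}.$$
Both functions decrease and take values in $[0,1]$, with $w(t)\ge1-t$ and $w(M)=0$. It follows that
$$a(t)\le w(t)+t\,a(t).\tag{C.1}$$
Direct integration, and the Chernoff bound $w(t)\le e^{-kt/8}$ for $t\ge2$, give
$$\bar w:=\int_0^Mw=\frac{(N-2)(k+1)}{2(N-1)k}\le0.55,\qquad 
\theta:=\int_2^Mt\,a(t)\,dt=2w(2)+\int_2^Mw\le\frac1k .$$

Define
$$\sigma(x)=\int w(u(y,x))\,dy,\qquad\Gamma(z,x)=\int\mathbb 1\{u(y,z)<u(y,x)\}\,a(u(y,x))\,dy,$$
$$\tilde\sigma=\sigma-\bar w,\qquad\gamma(z,x)=w(u(z,x))-\Gamma(z,x),\qquad\gamma^\circ(z,x)=\gamma(z,x)-\frac1M\int\gamma(z',x)\,dz' .$$
The weight $W_{j1}$ is the positive part of $k$ minus the number of observations closer to $Z_j$ than $Z_1$ is. Conditioning therefore gives
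$$E(s_1\mid Z_1=x)=\bar s\,\sigma(x)/\bar w,\qquad E(s_1\mid Z_1=x,Z_2=z)=k\gamma(z,x)+(\text{a function of }x).$$
In particular $\sigma\le\kappa$, because $s_1\le\kappa\bar s$.

Given $Z_1$, the projections of $s_1$ on $Z_2,\dots,Z_N$ are orthogonal. Since $\bar s/\bar w\ge k^2$, Bessel's inequality yields
$$E(\tilde s_1^2\mid Z_1=x)\ge k^4\tilde\sigma(x)^2+k^3\int\gamma^\circ(z,x)^2dz.\tag{C.2}$$

Write $\rho=\rho_2$, and call $j(x)=\lceil\log_2\rho(x)\rceil$ the *scale* of $x$. By the Lipschitz property,
$$u(y,x)<2\quad\Longrightarrow\quad D(y,x)\le\rho(y)\ \text{ and }\ j(x)\le j(y)+1.\tag{C.3}$$
Let $\omega_j=\min\{1,2^{-\alpha(j-\tau)}\}$ and $\omega(x)=\omega_{j(x)}$. By continuity we can choose $\tau\in\mathbb R$ so that $\int\omega=L$. Put
$$V_\omega=\sum_i\omega(Z_i)\tilde s_i^2\le V,\qquad I_1=\int\omega\tilde\sigma^2,\qquad I_2=\iint\omega(x)\gamma^\circ(z,x)^2\,dz\,dx.$$
By (C.2), $EV_\omega\ge k^4(kI_1+I_2)$. In C.2–C.4 we prove
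$$kI_1+I_2\ge c\,\kappa^{-42}L.\tag{C.4}$$
If $\sqrt{LI_1}>0.004$, this follows from $k\ge L^2$. So assume $\sqrt{LI_1}\le0.004$.

### C.2 Many points have neighbors at their own scale

For bounded $h$, Fubini's theorem gives the balance identity
$$\iint w(u(y,x))\{h(x)-h(y)\}\,dx\,dy=\int h\tilde\sigma.\tag{C.5}$$
Call $y$ *regular* if $\mu\{x:u(y,x)<2,\ j(x)\ge j(y)\}\ge0.01$. Let $L_{\rm reg}$ be the integral of $\omega$ over the regular points. We show that
$$L_{\rm reg}\ge L/100.\tag{C.6}$$

Let $\mu_i=\mu\{x:j(x)=i\}$ and
$$h(x)=\sum_{i\ge j(x)}\omega_i\min(1,\mu_i).$$
If $j(x)\le\tau$, then $h(x)\le L$ and $\omega(x)=1$. Otherwise a geometric sum gives $h(x)\le2\omega(x)/\alpha$. Hence $0\le h\le L\omega$, and the right side of (C.5) is at most $L\sqrt{LI_1}\le0.004L$.

Fix $y$ of scale $j$ and consider the inner integral in (C.5). Points with $u(y,x)\ge2$ contribute at least $-\theta L\omega_j\ge-0.005\,\omega_j$. Among the other points, by (C.3), only those of scale $j+1$ contribute negatively, and they have $h(x)-h(y)\ge-\omega_j$. Their total contribution is at least $-\omega_j$ for regular $y$, and at least $-0.01\,\omega_j$ otherwise.

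Suppose $y$ is not regular. The set $\{x:u(y,x)<1/2\}$ has mass $1/2$, and $w\ge1/2$ on it. Remove from it the points of scale at least $j$, which have mass less than $0.01$. Remove also the points of lower scale with
$$\sum_{j(x)\le i<j}\min(1,\mu_i)<1/4.$$
These have mass at most $1/4$, because no $\mu_i$ is truncated in such a sum. The remaining points have mass at least $0.24$ and satisfy $h(x)-h(y)\ge\omega_j/4$. They contribute at least $0.03\,\omega_j$.

Integrating over $y$ gives $0.02(L-L_{\rm reg})-L_{\rm reg}-0.005L\le0.004L$, which proves (C.6).

### C.3 Many pairs are mutual close neighbors

Let
$$\mathcal P=\{(x,z):u(x,z)\le0.01,\ u(z,x)\le0.01\},\qquad\omega(x,z)=\min\{\omega(x),\omega(z)\},\qquad\Pi=\iint_{\mathcal P}\omega(x,z).$$
By (C.3), $\omega(x,z)\ge2^{-\alpha}\omega(x)$ on $\mathcal P$. Put $\eta=\kappa^{-7}/100$.

Let $y$ be regular and of scale $j$. The set in the definition of regularity lies in $B(y,2^j)$, so it is a union of $\kappa^7$ sets of diameter at most $2^{j-6}$. One of them has outer measure at least $\eta$. Hence there is $x_0\in B(y,2^j)$ with $j(x_0)\ge j$ and $\rho_\eta(x_0)\le2^{j-6}$.

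Lemma B.2 with $t=\eta$ gives a ball $Q=B(x_*,r)\subset B(x_0,2^{j-3})$ of mass at least $\eta$. For $x,z\in Q$, we have $u(x,z)\le\mu(B(x_*,3r))\le0.01$. So $Q\times Q\subset\mathcal P$. Since $\rho$ is $1$-Lipschitz,
$$Q\subset E_y:=\{x:|j(x)-j(y)|\le2,\ D(x,y)\le2^{j(y)+1}\}.$$
Thus $\eta^2\le\iint_{\mathcal P}\mathbb 1\{x\in E_y\}\,dx\,dz$ for every regular $y$.

Multiply by $\omega(y)$ and integrate over regular $y$. For fixed $(x,z)\in\mathcal P$, the points $y$ with $x\in E_y$ satisfy $\omega(y)\le2^{3\alpha}\omega(x,z)\le2\omega(x,z)$. They lie in $B(x,2^{j(x)+3})$ and have $\rho(y)>2^{j(x)-3}$, so by (G1) their mass is at most $2\kappa^7$. Hence $\eta^2L_{\rm reg}\le4\kappa^7\Pi$, and (C.6) gives
$$\Pi\ge\kappa^{-21}L/(4\cdot10^6).\tag{C.7}$$

### C.4 Mutual close neighbors force fluctuations

We first bound $\mathcal E=\iint\omega(z)|\gamma(z,x)|\,dx\,dz$. Since $\int_t^Ma=w(t)$, we have $\int\Gamma(z,x)\,dx=\sigma(z)$. Therefore
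$$\int|\gamma(z,x)|\,dx=\tilde\sigma(z)+2\int\gamma(z,x)_+\,dx .$$
Where $u(z,x)\ge2$, use $\gamma_+\le w(u(z,x))$. The remaining $x$ have mass $2$, and there $\gamma_+\le|\gamma^\circ|+\kappa/M$ and $\omega(z)\le2\omega(x)$. Cauchy–Schwarz now gives
$$\mathcal E\le\sqrt{LI_1}+2\theta L+4\sqrt{LI_2}+4\kappa L/M.\tag{C.8}$$

For $(x,z)\in\mathcal P$, the definition of $\gamma$ gives
$$1.98\le w(u(z,x))+w(u(x,z))=\gamma(z,x)+\gamma(x,z)+\int a\big(\max\{u(y,x),u(y,z)\}\big)\,dy .$$
Call $y$ *near* the pair if this maximum is less than $2$ and $\omega(y)\ge\omega(x,z)/2$, and *far* otherwise. Integrate over $\mathcal P$ with weight $\omega(x,z)$, and split the last term accordingly:
$$1.98\,\Pi\le2\mathcal E+S_{\rm near}+S_{\rm far}.\tag{C.9}$$

*Near points.* These lie in $Y_x=\{y:u(y,x)<2,\ \omega(y)\ge\omega(x)/3\}$. If $y\in Y_x$ and $u(y,z')<u(y,x)$, then $\omega(z')\ge\omega(x)/4$ by (C.3). Use (C.1), write $u(y,x)=\mu\{z':u(y,z')<u(y,x)\}$, and then use $\Gamma\le w+|\gamma|$:
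$$\begin{aligned}
\int_{Y_x}a(u(y,x))\,dy&\le\sigma(x)+\int_{\{\omega(z')\ge\omega(x)/4\}}\Gamma(z',x)\,dz'\\
&\le2\bar w+2|\tilde\sigma(x)|+\frac4{\omega(x)}\int\omega(z')|\gamma(z',x)|\,dz' .
\end{aligned}$$
The function $a$ decreases, and every section of $\mathcal P$ has mass at most $0.01$. Hence
$$S_{\rm near}\le1.1\,\Pi+\sqrt{LI_1}+\mathcal E.\tag{C.10}$$

*Far points.* By symmetry, $S_{\rm far}$ is twice the contribution of the triples with $u(y,z)<u(y,x)$. There are two cases.

- If $\omega(y)<\omega(x,z)/2$, then $\omega(x,z)\le2\{\omega(z)-\omega(y)\}_+$. Integrating $a(u(y,x))$ over $x$ gives at most $w(u(y,z))$.
- Otherwise $u(y,x)\ge2$ and $\omega(x,z)\le2\omega(y)$. Integrating $a(u(y,x))$ over $z$ and $x$ gives at most $\theta$.

Thus
$$S_{\rm far}\le4\iint w(u(y,z))\{\omega(z)-\omega(y)\}_+\,dz\,dy+4\theta L.$$
By (C.3), $\omega(y)-\omega(z)\le\alpha\,\omega(y)$ when $u(y,z)<2$. So the corresponding integral of the negative part is at most $(\alpha+\theta)L$. Applying (C.5) with $h=\omega$ yields
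$$S_{\rm far}\le4\sqrt{LI_1}+4\alpha L+8\theta L.\tag{C.11}$$

Since $\theta L\le1$ and $L\le M$, (C.8)–(C.11) give
$$\Pi\le C_1\big\{\sqrt{L(I_1+I_2)}+\alpha L+\kappa\big\},$$
where $C_1$ does not depend on $c_0$ or $C_0$. Choose $c_0$ small and then $C_0$ large, so that $C_1(\alpha L+\kappa)$ is at most half the right side of (C.7). Then $I_1+I_2\ge c\kappa^{-42}L$, which proves (C.4).

### C.5 Concentration

Write $v_i=\omega(Z_i)\le1$. Deleting $Z_l$, with the function $\omega$ unchanged, decreases $V_\omega$ by
$$v_l\tilde s_l^2-2\sum_iv_i\tilde s_iH_{il}-\sum_iv_iH_{il}^2 .$$
By (B.3) and Lemma B.1, the entries of $(|H_{il}|)$ are at most $2\kappa k$, and its row and column sums are at most $4\kappa k^2$. Hence
$$\sum_lv_l^2\tilde s_l^4\le\kappa^2k^4V_\omega,\qquad\sum_l\Big(\sum_iv_i\tilde s_iH_{il}\Big)^2\le16\kappa^2k^4V_\omega,\qquad\sum_l\Big(\sum_iv_iH_{il}^2\Big)^2\le64\kappa^4k^6\sum_iv_i,$$
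where the middle bound uses Cauchy–Schwarz. Since $E\sum_iv_i\le2kL$, the Efron–Stein inequality gives
$$\operatorname{Var}V_\omega\le C(\kappa^2k^4EV_\omega+\kappa^4k^7L).$$
By (C.4), $EV_\omega\ge c\kappa^{-42}k^4L$. Chebyshev's inequality and $k\ge L^2\ge\kappa^{44}$ now give
$$P(V_\omega\le EV_\omega/2)\le C\Big(\frac{\kappa^{44}}L+\frac{\kappa^{88}}{kL}\Big)\le\frac{2C\kappa^{44}}L .$$
As $V\ge V_\omega$, this proves Theorem 7. ∎

For Theorem 2 we may assume $\kappa^{44}\le\Lambda$. By (B.1) and Theorem 7, $\delta_w+\delta_{\rm diff}\le C(\kappa^{44}/\Lambda)^{1/2}$ outside an event of probability at most $C\kappa^{44}/\Lambda$. Lemma 6 and $\Delta\le1$ finish the proof. ∎

## Appendix D. Proof of Theorem 1

Statement (ii) implies (iii) because $\Delta_T\le\Delta$.

### D.1 Statement (i) implies (ii)

By Theorem 2 and a subsequence argument, it suffices to treat constant $k$. By (B.1) and Lemma 6, we then need only $V\to\infty$ in probability.

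Call a configuration of at least $k+1$ points *balanced* if, in its own $k$-NNG, every $s_i$ equals $\bar s$. An unbalanced configuration has a point with $s_i\ge\bar s+1$.

Take any $k+2$ points without ties, and let $i,l$ be a closest pair. By (B.2), $H_{il}+H_{li}=-2k+k\ne0$. So this configuration, or one of its subsets of size $k+1$, is unbalanced. By a union bound, for every tie-free distribution there is $\ell\in\{k+1,k+2\}$ such that $\ell$ i.i.d. points are unbalanced with probability at least $1/(k+3)$.

Fix $J$ distinct points in the support of $F$, and apply Lemma B.2 at each of them with $\mu=NF$ and $t=1$. The radii tend to zero. For large $N$ we obtain balls $Q_q=B(x_q,t_q)$ whose enlargements $Q_q^+=B(x_q,3t_q)$ are disjoint, with $NF(Q_q)\ge1$ and $NF(Q_q^+)\le\kappa^4$.

Let $A_q$ be the event that $Q_q^+$ contains $k+1$ or $k+2$ observations, that all of them lie in $Q_q$, and that they are unbalanced. On $A_q$, the $k$ nearest neighbors of these observations lie in $Q_q$. Other observations can only add to their in-weights, so one of them has $\tilde s_i\ge1$. Hence $V\ge\sum_q\mathbb 1(A_q)$.

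The set $\bigcup_qQ_q^+$ has $F$-measure $O(1/N)$. The sample restricted to it is therefore within $o(1)$ in total variation of a Poisson process with intensity $NF$. For that process the $A_q$ are independent, each with probability at least $e^{-\kappa^4}/(k+3)!$. Letting $N\to\infty$ and then $J\to\infty$ shows that $V\to\infty$ in probability.

### D.2 Statement (iii) implies (i)

Suppose $k\ge\vartheta N$ along a subsequence, with $\vartheta>0$. Constants may now depend on $F$ and $\vartheta$.

By Lemma B.2, there is $r>0$ with $F(B(x,2r))\le\vartheta/100$ for all $x$. Choose finitely many disjoint Borel sets of positive mass and diameter at most $r$, with total mass at least $0.99$. By the law of large numbers, with probability tending to one:

- each set contains at least $cN$ observations;
- together they contain at least $0.98N$ observations;
- $R_{ij}\ge0.98k$ whenever $i\ne j$ lie in the same set.

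Since $\sum_is_i\le N^2k/2$, one of the sets has an index set $S$ with $\sum_{i\in S}s_i\le0.52Nk|S|$. For $v=\mathbf 1_S-(|S|/N)\mathbf 1$ and large $N$,
$$v^{\sf T}\mathbf Rv=\sum_{i,j\in S}R_{ij}-\frac{|S|}N\sum_{i\in S}s_i\ge0.4k|S|^2 .$$
In the notation of Appendix A, $v\perp\mathbf 1$ gives $v^{\sf T}\hat{\mathbf R}v=v^{\sf T}\mathbf Rv+\sum_i(r_0+2\zeta_i)v_i^2$. The last sum is $O(N^2)$, so $\|\hat{\mathbf R}\|_{\rm op}\ge cN^2$. The entries of $\hat{\mathbf R}$ are $O(N)$. Hence $\|\mathbf B\|_{\rm op}\ge c$ and $\max_i\|B_i\|=O(N^{-1/2})$.

Diagonalize $G^{\sf T}\mathbf BG$ and separate the term with the largest absolute eigenvalue. The rest is independent of it, centered, and has variance at most $1$. Thus
$$P(|G^{\sf T}\mathbf BG|>t+1)\ge\tfrac34P\{c(G_1^2-1)>t+3\}\ge2e^{-t^2/2}$$
for a large fixed $t$. Applying (A.2) to the first coordinate gives $\mathbb P(Z_w^2>t^2)\ge2e^{-t^2/2}-o(1)$. Since $P(\chi_2^2>t^2)=e^{-t^2/2}$, statement (iii) fails. ∎

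## Appendix E. Proof of Theorem 3

**Part (a).** Let $\nu_N$ be the law of $2^{N^3U}$, with $U$ uniform on $[0,1]$, placed on the first coordinate axis. With probability at least $1-1/N$, a sample of size $N'\le N$ forms a *chain*, meaning that its order statistics satisfy $x_{i+1}>2x_i$.

In a chain, the neighbors of $x_i$ in order are $x_{i-1},\dots,x_1,x_{i+1},x_{i+2},\dots$. If $N'\ge2k+2$, it follows that $\tilde s_i=0$ for $k+1<i\le N'-k$, while $\tilde s_{N'}=-\bar s$. So at most $2k+1$ of the $\tilde s_i$ are nonzero, and each is $O(k^2)$.

Take $F_N=\nu_N$ with $k$ bounded. On the chain event, $b$ has boundedly many nonzero entries, so $Z_{\rm diff}^2\le C$. By (A.2), (A.3) and (B.1), $Z_w$ is asymptotically standard normal. Therefore
$$\mathbb P(T_R>t)\le P(\chi_1^2>t-C)+o(1).$$
For a large fixed $t$, the first term on the right is less than $e^{-t/2}/2$. This proves (a).

**Part (b).** Put $M=N-1$ if $N\le2k^2$, and $M=k^2$ otherwise. Then $M/k\to\infty$ and $M/k\le2\Lambda^2$. Let $F_N$ be the tie-free mixture with

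- mass $1/N$ uniform on $B(0,0.01)$;
- mass $M/N$ uniform on the unit sphere;
- any remaining mass on $\nu_N$, shifted along its axis by $2^{N^3+2}$.

With probability tending to $e^{-1}$, exactly one observation, say $Z_1$, lies in the small ball, and the sphere contains $M'\in[M/2,2M]$ observations. Condition on such an allocation of observations to components. With probability tending to one, the third component, when present, is a chain of at least $2k+2$ points with no edges to or from the others.

*The central point.* A spherical cap $\{y:\langle x,y\rangle\ge t\}$ has normalized area at most $e^{-dt^2/2}$ (Ball, 1997, Lemma 2.2). For $Z_j$ on the sphere, the expected number of other sphere points within distance $1.01$ is thus at most
$$2Me^{-0.12d}\le4k\Lambda^{-0.4}=o(k).$$
This number bounds $k-W_{j1}$. By Markov's inequality, $\tilde s_1\ge Mk/5$ with probability tending to one.

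*The sphere.* Let $s_i'$ and $\deg_i'$ be computed from the sphere points alone. By rotation invariance, $E(s_i'\mid Z_i)=\bar s$ and $E\deg_i'=k+1$.

Let $v_j$ be the normalized area of a cap of chordal radius $\|Z_i-Z_j\|$. The $v_j$, $j\ne i$, are independent and uniform. Put $\psi(v)=P\{{\rm Bin}(M'-3,v)\le k\}$. Given $Z_i,Z_j,Z_l$, the probability that both $j$ and $l$ count toward $\deg_i'$ is at most $\sqrt{\psi(v_j)\psi(v_l)}$. The Chernoff bound gives $\int_0^1\sqrt\psi\le(2k+16)/(M'-3)$, so $E(\deg_i')^2\le Ck^2$.

The Efron–Stein inequality given $Z_i$, together with (B.3), now yields $E(s_i'-\bar s)^2\le Ck^3$. Inserting $Z_1$ changes $s'_i$ by at most $k+\deg_i'+1$. So the sphere contributes $O_P(Mk^3)=o_P(M^2k^2)$ to $V$.

*Conclusion.* The chain contributes $O(k^5)$ to $V$, and it is present only when $M^2k^2=k^6$. Thus $\tilde s_1^2/V\to1$ in probability, and $\mathbb E(Z_{\rm diff}-\xi_1)^2\to0$. Since $\xi_1^2\ge p_0$, we have $\mathbb P(Z_{\rm diff}^2\le p_0/2)\to0$ in probability. Therefore $\liminf E\Delta_T\ge e^{-1}(1-e^{-p_0/4})>0$. ∎

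## Appendix F. Proof of Theorem 5

Put $\kappa=9^d$. The $k$-MDP exists for $k\le N/2$ by Dirac's theorem. For both graphs, each row of $\mathbf R$ has at most $2\kappa k$ nonzero entries, each at most $Nk$. The average row sum is at least $Nk^2/4$, and $\|\mathbf R\|_F^2\ge c(Nk)^3$. Hence $\delta_w=O(\sqrt{k/N})$. By Lemma 6, it remains to show that $\delta_{\rm diff}\to0$ in probability.

**Most edges are short.** Let $\epsilon=1/(24\kappa)$ and $\ell_N=(k/N)^{1/d}$. We claim that, for some constant $A$, at most $\epsilon Nk$ edges are longer than $A\ell_N$ with probability tending to one.

Fix a box of $F$-measure greater than $1-\epsilon/4$. For fixed $T$ and large $N$, cover it by at most $CN/(T^dk)$ cubes of side $T\ell_N$, where $C$ does not depend on $T$. Let $t$ be the diameter of a cube. We show that the observations in one cube send out at most $2\kappa k^2$ edges longer than $2t$.

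For the $k$-NNG, a cube with more than $k$ observations sends out no such edge. Any other cube sends out at most $k^2$ edges.

For the $k$-MDP, we use a two-edge exchange. Suppose that, in one pairing, more than $2\kappa k$ observations in the cube have partners at distance greater than $2t$. The unit sphere is covered by $\kappa$ sets of diameter at most $1/2$, so more than $2k$ of these edges have directions in the same set. Fix one of them, $xx'$, with $x$ in the cube.

The earlier pairings give each vertex at most $k-1$ neighbors. So there is another such edge $yy'$ for which neither $xy$ nor $x'y'$ has been used. If $r\le r'$ are the lengths of $xx'$ and $yy'$ in increasing order, then
$$\|x-y\|+\|x'-y'\|\le t+(t+r/2+r'-r)<r+r'.$$
Exchanging the edges would improve the pairing, which is a contradiction.

The cubes thus account for at most $2\kappa CNk/T^d$ long edges. With probability tending to one, the observations outside the box account for at most $\epsilon Nk/2$. Taking $T$ large proves the claim. On this event, $R_{ij}\le\epsilon Nk$ whenever $\|Z_i-Z_j\|>A\ell_N$.

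**Many rows are small.** Fix $\epsilon'>0$, and let $v_d$ be the volume of the unit ball. A continuous probability density $f$ on $\mathbb R^d$ takes arbitrarily small positive values. So there is a closed ball $B_0$ with a neighborhood on which $0<f<\epsilon\epsilon'/(v_dA^d)$.

Given $Z_i\in B_0$, the expected number of other observations within $A\ell_N$ of $Z_i$ is at most $\epsilon\epsilon'k$ for large $N$. Apply Markov's inequality twice. With probability at least $1-2\epsilon'-o(1)$, at least $NF(B_0)/4$ observations have at most $\epsilon k$ others within this distance. Their row sums are at most
$$\epsilon k\cdot Nk+2\kappa k\cdot\epsilon Nk\le Nk^2/8,$$
which is at least $Nk^2/8$ below the average. All row sums lie in $[0,2\kappa Nk^2]$, so
$$\delta_{\rm diff}^2\le\frac{1024\,\kappa^2}{NF(B_0)}.$$
Since $\epsilon'$ is arbitrary, $\delta_{\rm diff}\to0$ in probability. ∎
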